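# Sharp Dimension Dependence of Mean-Field Black-Box Variational Inference without a Fourth Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many evaluations of the target are needed to fit a mean-field location-scale family whose base distribution has power tails and no fourth moment. For a $d$-dimensional strongly log-concave and log-smooth target with condition number $\kappa$, and a base with tail index $\nu\in(2,4)$, the minimax query complexity in high dimension is $\Theta(\kappa^2d^{4/\nu}/\epsilon)$. At $\nu=4$ it is $\Theta(\kappa^2d\log d/\epsilon)$, whereas $O(\kappa^2d/\epsilon)$ queries suffice for every base with finite kurtosis. The lower bounds hold for all randomized algorithms, even those that observe derivatives of every order. The optimal rate is attained by a reparametrization gradient that occasionally redraws a single coordinate from the tail. We also prove that the usual reparametrization gradient converges despite its infinite variance, but at a polynomially suboptimal rate.

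## 1 Introduction

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias and Lázaro-Gredilla, 2014) fits a tractable distribution to a target by applying stochastic gradient descent to a Kullback–Leibler (KL) divergence. The simplest common choice is a mean-field location-scale family, which shifts and rescales independent draws from a base distribution $\varphi$. Heavy-tailed bases such as the Student-$t$ are attractive when the approximation should cover the tails of the target, for example to serve as an importance sampling proposal.

Current theory suggests that such tails are expensive in high dimension. For strongly log-concave and log-smooth targets, Kim et al. (2025) bound the iteration complexity of mean-field BBVI in terms of the order statistic $\mathbb E\max_{j\le d}u_j^2$, where $u_j\sim\varphi$. This factor is logarithmic in $d$ for Gaussian bases and polynomial for Student-$t$ bases. Their accompanying lower bound concerns a proof technique, and their analysis needs a finite fourth moment. This leads to our question: *can the tails of the variational family force a dimension dependence on every algorithm?*

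To be precise, measure error by the excess KL divergence, or by the squared parameter error times the strong convexity constant. Both sum over $d$ coordinates, so a rate with no explicit dimension dependence corresponds to $O(d/\epsilon)$ queries. We ask whether a base distribution can make the complexity superlinear in $d$.

We show that it can, and that among power tails the threshold is exactly the fourth moment (Section 3). With finite kurtosis, the order statistic can be removed from the guarantee. With tail index $\nu\in(2,4)$, the optimal complexity is governed by its *square*:
$$
\Theta\Big(\kappa^2\big(\mathbb E\max_{j\le d}u_j^2\big)^2\big/\epsilon\Big)=\Theta\big(\kappa^2d^{4/\nu}/\epsilon\big).
$$
The bound is sharp in $d$, $\kappa$ and $\epsilon$ simultaneously. For these families, it therefore also answers the question of Kim et al. on whether the factor $\kappa^2$ is tight. Full-rank families cost $O(\kappa^2d^2/\epsilon)$ regardless of the tails, so the polynomial advantage of mean-field families disappears as $\nu\downarrow2$.

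Both sides of the proof rest on the few largest coordinates of the noise (Section 4). For the upper bound, we oversample large values in one randomly chosen coordinate. For the lower bound, we construct convex potentials in which the curvature at one large coordinate depends on *which other coordinates are large*. There are too many such configurations for an algorithm to inspect.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\odot$ for the entrywise product. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O$ and $\Theta$ hide constants that depend only on $\varphi$ and, where present, on a fixed integer $A$.

### 2.1 Problem Setup

The target is $\pi\propto e^{-\ell}$, where $\ell\in C^2(\mathbb R^d)$ satisfies
$$
\mu I\preceq\nabla^2\ell\preceq LI,\qquad \kappa\triangleq L/\mu. \tag{1}
$$
Its mode is $\bar z$. For $\lambda=(m,c)\in\Lambda\triangleq\mathbb R^d\times(0,\infty)^d$, let $q_\lambda$ be the law of $\mathcal T_\lambda(u)\triangleq m+c\odot u$, where $u\sim\varphi^{\otimes d}$. Up to a constant, $\mathrm{KL}(q_\lambda,\pi)$ equals
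$$
F(\lambda)\triangleq f(\lambda)+h(\lambda),\qquad f(\lambda)\triangleq\mathbb E\,\ell(\mathcal T_\lambda(u)),\qquad h(\lambda)\triangleq-\sum_i\log c_i .
$$
Let $\lambda_*=(m_*,c_*)$ be the minimizer. We set $\bar\lambda\triangleq(\bar z,0)$, $D_\lambda\triangleq\|\lambda-\bar\lambda\|$ and $\sigma_*\triangleq D_{\lambda_*}$. Lemma 2 shows that $\sigma_*^2\le d/\mu$.

A *query* at $z$ returns $\ell(z)$ and every derivative of $\ell$ that exists at $z$. The minimax risk is
$$
\mathfrak R(T)\triangleq\inf_{\hat\lambda}\ \sup_{\ell}\ \mu\,\mathbb E\|\hat\lambda-\lambda_*\|^2 .
$$
The infimum is over adaptive randomized algorithms making at most $T$ queries. The supremum is over targets satisfying (1) with $\bar z=0$, which separates the cost of inference from that of finding the mode. Our algorithms use only gradients.

### 2.2 Variational Family

**Assumption 1.** The base $\varphi$ is symmetric about zero and has unit variance and finite differential entropy.

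We impose Assumption 1 throughout. Its moment condition cannot be weakened, because $f$ is infinite on $\Lambda$ when the variance is infinite. Our lower bounds concern power tails.

**Assumption 2.** For some $\nu\in(2,4]$ and $\omega>0$, we have $x^\nu\,\mathbb P(u_1>x)\to\omega$ as $x\to\infty$.

The standardized Student-$t$ with $\nu$ degrees of freedom is an example. For a threshold $R\in[0,\infty]$, we replace the kurtosis by the *effective kurtosis*
$$
\rho_n(R)\triangleq1+r(R)+n\,\tau(R)^2,
$$
where
$$
r(R)\triangleq\mathbb E\big[u_1^4\mathbf 1\{|u_1|\le R\}\big],\qquad \tau(R)\triangleq\mathbb E\big[u_1^2\mathbf 1\{|u_1|>R\}\big].
$$

### 2.3 Algorithm Setup

Given an estimate $\hat G=(\hat G^m,\hat G^c)$ of $\nabla f(\lambda)$, stochastic proximal gradient descent (SPGD; Domke, 2020; Domke et al., 2023) performs the update
$$
m^+=m-\gamma\hat G^m,\qquad c_i^+=P_\gamma(c_i-\gamma\hat G^c_i),\qquad P_\gamma(y)\triangleq\tfrac12\big(y+\sqrt{y^2+4\gamma}\big).
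$$
The usual reparametrization gradient is $G(\lambda;u)\triangleq(g,\,u\odot g)$ with $g\triangleq\nabla\ell(\mathcal T_\lambda(u))$. We consider two modifications, each costing one gradient query.

**Definition 1 (Single-Jump Gradient).** Draw $u\sim\varphi^{\otimes d}$. With probability $1/2$, redraw one uniformly chosen coordinate from the law $x^2\mathbf 1\{|x|>R\}\varphi(\mathrm dx)/\tau(R)$. Return $G(\lambda;u)/w(u)$, where
$$
w(u)\triangleq\frac12+\frac1{2d\,\tau(R)}\sum_{i}u_i^2\mathbf 1\{|u_i|>R\}.
$$
If $\tau(R)=0$, use the usual gradient instead.

The sampling law has density $w$ with respect to $\varphi^{\otimes d}$, so this estimator is unbiased.

**Definition 2 (Truncated Gradient).** Draw $u\sim\varphi^{\otimes d}$ and return $G(\lambda;u)$, with the $i$th scale component set to zero whenever $|u_i|>R$.

### 2.4 General Analysis of Stochastic Proximal Gradient Descent

We use a version of the standard weighted analysis (Lacoste-Julien et al., 2012) that tolerates a small bias.

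**Proposition 1.** *Let $\rho\ge1$, $t_0\triangleq1216\kappa^2\rho$ and $T\ge t_0$. Suppose that, at every $\lambda\in\Lambda$, the error $\xi\triangleq\hat G-\nabla f(\lambda)$ satisfies*
$$
\mathbb E\|\xi\|^2\le18L^2\rho D_\lambda^2,\qquad\|\mathbb E\xi\|^2\le L^2\rho D_\lambda^2/T. \tag{2}
$$
*Then SPGD with step sizes $\gamma_t=4/(\mu(t+t_0))$ satisfies*
$$
\mathbb E\|\lambda_T-\lambda_*\|^2\le\mathcal E\triangleq\frac{t_0}{T}\sigma_*^2+\frac{t_0^2}{T^2}\|\lambda_0-\lambda_*\|^2,\qquad \mathbb EF(\lambda^{\rm av})-F(\lambda_*)\le\frac{\mu\mathcal E}4, \tag{3}
$$
*where $\lambda^{\rm av}$ averages $\lambda_1,\dots,\lambda_T$ with weight proportional to $t+t_0-1$ on $\lambda_{t+1}$.*

*Proof.* See Appendix B.1. ∎

## 3 Main Results

### 3.1 General Result

Our upper bound needs no moment beyond the second.

**Theorem 1.** *Let $N\triangleq\min(d,T)$, fix $R$ with $r(R)<\infty$, and set $\rho=\rho_N(R)$. Use the single-jump gradient if $T\ge d$ and the truncated gradient otherwise. If $T\ge t_0$, then (3) holds. In particular, if $\mu\|\lambda_0-\lambda_*\|^2\le2d$, then*
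$$
\mu\,\mathbb E\|\lambda_T-\lambda_*\|^2\le3648\,\kappa^2\,\frac dT\,\rho_N(R).
$$

*Proof.* Lemma 1 in Section 4.2 verifies (2), so Proposition 1 applies. ∎

If the kurtosis is finite, we may take $R=\infty$. Both estimators then reduce to the usual one, and $\rho=1+\mathbb Eu_1^4$. Thus the leading term $O(\kappa^2\sigma_*^2/T)$ carries no factor $\mathbb E\max_ju_j^2$.

### 3.2 Special Cases with Unavoidable Dimension Dependence

**Variational Families with Power Tails.** Define
$$
K_\nu(n)\triangleq\begin{cases}n^{4/\nu-1},&2<\nu<4,\\ \log n,&\nu=4,\end{cases}\qquad
p_\nu\triangleq\begin{cases}\nu/(\nu-2),&2<\nu<4,\\4,&\nu=4.\end{cases}
$$

**Theorem 2.** *Suppose Assumption 2 holds and fix an integer $A\ge1$. There is a constant $C=C(\varphi,A)$ such that, whenever $\kappa\ge2$, $T\le d^A$ and $N=\min(d,T)\ge C\kappa^{p_\nu}$,*
$$
\mathfrak R(T)\ \asymp\ \kappa^2\,\frac dT\,K_\nu(N).
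$$
*The same holds for the minimax value of $\mathbb EF(\hat\lambda)-F(\lambda_*)$. Both rates are attained by Theorem 1 with $R=N^{1/\nu}$.*

*Proof.* See Appendix B.2. ∎

For $\nu<4$, the risk has two phases. It decays as $\kappa^2dT^{4/\nu-2}$ until $T=d$, and as $\kappa^2d^{4/\nu}/T$ afterwards. At $T\asymp\kappa^{p_\nu}$ the first expression is of order $d$, which is achievable without any queries. Smaller budgets therefore cannot give nontrivial accuracy.

**Corollary 1.** *Suppose Assumption 2 holds and fix $A\ge1$. Let $\kappa\ge2$, $d^{-A}\le\epsilon\le1$ and $d\ge C\kappa^{p_\nu}$, with $C=C(\varphi,A)$ large enough. The number of queries needed to reach risk $\epsilon$ is*
$$
\Theta\big(\kappa^2d^{4/\nu}/\epsilon\big)\quad\text{if }2<\nu<4,\qquad\Theta\big(\kappa^2d\log d/\epsilon\big)\quad\text{if }\nu=4.
$$

*Proof.* For large $d$, any fixed multiple of $\kappa^2dK_\nu(d)/\epsilon$ lies in $[d,d^{A+4}]$. Apply Theorem 2 with $A+4$, and use that $\mathfrak R$ is nonincreasing. ∎

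**Full-Rank Families.** Now let $\mathcal T_\lambda(u)=m+Wu$, where $W$ is lower triangular with positive diagonal. Here $h=-\sum_i\log W_{ii}$, and $W$ is measured in Frobenius norm.

**Proposition 2.** *For this family, SPGD with the sampling law and weight of Definition 1 at $R=0$ satisfies (3) with $\rho=d$, provided $T\ge t_0$. Hence $O(\kappa^2d^2/\epsilon)$ queries suffice for $\epsilon\le1$, with a constant independent of $\varphi$.*

*Proof.* See Appendix B.2. ∎

In the regime of Corollary 1 with $\nu<4$, restricting to a mean-field family therefore saves at most a factor $O(d^{2-4/\nu})$ in worst-case queries.

**The Unmodified Algorithm.** When the kurtosis is infinite, the usual gradient has infinite variance at every $\lambda\in\Lambda$. SPGD nevertheless converges in mean square.

**Proposition 3.** *Consider SPGD with the usual reparametrization gradient.*

1. *For any $R<\infty$, the step sizes of Proposition 1 with $\rho=\rho_T(R)$ and $T\ge t_0$ give*
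$$
\mathbb E\|\lambda_T-\lambda_*\|^2\le\mathcal E+4T\,\mathbb P(|u_1|>R)\,\sigma_*^2.
$$
2. *Suppose Assumption 2 holds and $\ell(z)=\|z\|^2/2$. For every initialization and all deterministic step sizes $\gamma_t\in(0,1/16]$ with $\sum_{t<T}\gamma_t\ge1/16$,*
$$
\mathbb E\|\lambda_T-\lambda_*\|^2\gtrsim d\,T^{1-\nu/2}.
$$

*Proof.* See Appendix B.2. ∎

With $R=\sqrt T$, the first bound tends to zero for every base satisfying Assumption 1. Under Assumption 2 with $\nu<4$ and the initialization of Theorem 1, it gives risk $O(\kappa^2dT^{1-\nu/2})$. This matches the second bound in $d$ and $T$. For the Student-$t_3$ family at fixed $\kappa$, ordinary BBVI thus takes $\Theta(d^2/\epsilon^2)$ iterations, while the single-jump gradient takes the optimal $\Theta(d^{4/3}/\epsilon)$.

## 4 Analysis of Gradient Variance

### 4.1 Overview

Fix $\lambda$, and let $g_i^0$ be the value of $g_i$ when $u_i$ is replaced by zero. Since $\mu\le\partial_{ii}\ell\le L$,
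$$
u_ig_i=u_ig_i^0+a_i,\qquad \mu c_iu_i^2\le a_i\le Lc_iu_i^2. \tag{4}
$$
The variable $g_i^0$ is independent of $u_i$, and $|g_i^0|\le|g_i|+Lc_i|u_i|$. Lemma 2 gives $\mathbb E\|g\|^2\le L^2D_\lambda^2$, and $\|c\|\le D_\lambda$ by definition. Therefore
$$
\sum_i\mathbb E(u_ig_i^0)^2=\sum_i\mathbb E(g_i^0)^2\le2\,\mathbb E\|g\|^2+2L^2\|c\|^2\le4L^2D_\lambda^2. \tag{5}
$$
Infinite variance can thus arise only from $a_i$. This term is bounded by a function of $u_i$ alone, which is why tilting one coordinate suffices. It is also nonnegative, so it pushes $c_i$ towards the entropy barrier, where its effect is bounded. The second fact underlies Proposition 3.

### 4.2 Upper Bound on Gradient Variance

**Lemma 1.** *The single-jump gradient satisfies (2) with $\rho=\rho_d(R)$. The truncated gradient satisfies (2) with $\rho=\rho_T(R)$, as does the auxiliary estimator*
$$
\tilde G\triangleq\Big(g,\ \big(u_ig_i^0+a_i\mathbf 1\{|u_i|\le R\}\big)_{i\le d}\Big).
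$$

*Proof.* Write $r=r(R)$ and $\tau=\tau(R)$, and take all expectations under $\varphi^{\otimes d}$. If $\tau=0$, set $w=1$.

We always have $w\ge1/2$. If $\tau>0$, we also have $w\ge u_i^2/(2d\tau)$ on $\{|u_i|>R\}$. Hence $\mathbb E[u_i^4/w]\le2r+2d\tau^2$. By (4) and (5), the second moment of the single-jump gradient is
$$
\mathbb E\frac{\|G\|^2}{w}\le2\,\mathbb E\|g\|^2+4\sum_i\mathbb E(u_ig_i^0)^2+2L^2\sum_ic_i^2\,\mathbb E\frac{u_i^4}{w}\le(18+4r+4d\tau^2)L^2D_\lambda^2.
$$
Together with unbiasedness, this proves the first claim.

For the other two estimators, (4) and (5) bound the second moment by $(9+2r)L^2D_\lambda^2$. Symmetry and independence give $\mathbb E[u_ig_i^0\mathbf 1\{|u_i|>R\}]=0$. In both cases, the bias of the $i$th scale component is therefore $-\mathbb E[a_i\mathbf 1\{|u_i|>R\}]$, which has magnitude at most $Lc_i\tau$. Consequently
$$
\|\mathbb E\xi\|^2\le\tau^2L^2D_\lambda^2,\qquad\mathbb E\|\xi\|^2\le(9+2r+\tau^2)L^2D_\lambda^2,
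$$
and (2) follows. ∎

### 4.3 Unimprovability

**Proposition 4.** *Under the conditions of Theorem 2, for every algorithm making at most $T$ queries there is a $C^\infty$ potential satisfying (1), with mode zero, such that*
$$
\mu\,\mathbb E\|\hat\lambda-\lambda_*\|^2\gtrsim\kappa^2\,\frac dT\,K_\nu(N).
$$

*Proof Sketch.* Consider $\nu<4$ and $T\ge d$, and set $\mu=1$. With constant probability, exactly $k$ coordinates of $u$ are near $R\asymp d^{1/\nu}$. We attach a smooth bump of height $\asymp\kappa R^2$ to each of $\asymp d^k$ such configurations. The bumps have disjoint supports. Their Hessians involve only the large coordinates, so convexity can be restored by adding curvature in the tails alone. The objective $F$ then remains well conditioned near its minimizer, although $\ell$ is not.

We divide the bumps into about $2T$ groups and give each group a random sign. Each group moves one scale component of $\nabla F$ by order $\kappa R^2/T$. A query reveals at most one sign, so the signs left unseen produce a squared error of order $T(\kappa R^2/T)^2=\kappa^2d^{4/\nu}/T$. For $T<d$ we repeat the construction on blocks of size $\asymp T$. For $\nu=4$ we superimpose $\asymp\log N$ values of $R$. Appendix B.3 contains the full proof. ∎

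## 5 Discussion

### 5.1 Related Works

Domke (2019, 2020) established gradient variance and curvature bounds for location-scale families, which led to the convergence guarantees of Domke et al. (2023) and Kim et al. (2023). The closest work to ours is that of Kim et al. (2025), whose setting we adopt. They identified the role of the largest noise coordinate and obtained an explicit factor $d^{2/(\nu-2)}$ for Student-$t$ bases with $\nu>4$. Their unimprovability result uses a matrix field that need not be a Hessian, while Proposition 4 uses actual potentials and applies to all algorithms. The guarantees of Labarrière et al. (2026) for elliptical families also depend on the kurtosis.

For full-rank Gaussian families, Kim et al. (2026) obtain a leading complexity term $O(\kappa d/\epsilon)$ using Hessians. Our lower bound permits Hessians, so in that model a mean-field Student-$t_3$ approximation takes polynomially more queries than a full-rank Gaussian one. The closest oracle lower bound is due to Park et al. (2026). They show that Gaussian variational inference needs $\kappa^{1-o(1)}$ queries at fixed accuracy in dimension $\Theta(\log^2\kappa)$, also by hiding curvature in a region of small probability. We are not aware of earlier bounds for mean-field inference that match in dimension, condition number and accuracy.

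For strongly convex optimization with noise having a finite moment of order $p\in(1,2]$, clipping attains the optimal rate $T^{-2(p-1)/p}$ (Zhang et al., 2020). Wang et al. (2021) study unclipped methods under infinite variance. As $p\uparrow\nu/2$, the clipped exponent approaches that of our first phase. Lower bounds from that literature do not transfer to BBVI, where the algorithm generates its own noise. Theorem 2 shows that, for $\nu<4$, this freedom improves on the limiting exponent only after about $d$ queries.

Several of our tools are classical. The single-jump gradient combines a defensive mixture (Hesterberg, 1995) with the fact that a sum can be size-biased through one random summand (Goldstein and Rinott, 1996). Ruiz et al. (2016) used overdispersed proposals for score-function gradients in BBVI. Randomly signed disjoint bumps go back to the integration lower bounds of Bakhvalov (1959). Our contribution to that method is a family of bumps indexed by sets of large coordinates, with Hessians bounded independently of the dimension.

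### 5.2 Conclusions

For mean-field families with power tails, the loss of the fourth moment marks the onset of a superlinear query cost that no algorithm can avoid. A one-coordinate change to the sampling step attains the optimal cost.

Our lower bound is restricted to power tails, to dimensions that are polynomially large in $\kappa$, and to budgets polynomial in $d$. Its constant depends on the exponent $A$. It remains open whether the effective kurtosis also characterizes the minimax risk for irregular tails.

## Appendix A. Auxiliary Lemmas

The first lemma collects standard facts (see Domke, 2020). We include the proof to show that two moments suffice.

**Lemma 2.** *For both the mean-field and full-rank families, $f$ is $C^2$ with $\mu I\preceq\nabla^2f\preceq LI$. Moreover, $\mathbb E\|\nabla\ell(\mathcal T_\lambda(u))\|^2\le L^2D_\lambda^2$ and $\sigma_*^2\le d/\mu$.*

*Proof.* Extend $f$ to the whole linear space of parameters. The map $v\mapsto\mathcal T_v(u)$ is linear, and $\mathbb E\|\mathcal T_v(u)\|^2=\|v\|^2$. Dominated convergence gives
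$$
v^\top\nabla^2f(\lambda)v=\mathbb E\big[\mathcal T_v(u)^\top\nabla^2\ell(\mathcal T_\lambda(u))\,\mathcal T_v(u)\big], \tag{6}
$$
which proves the first claim. The second follows from $\|\nabla\ell(\mathcal T_\lambda(u))\|\le L\|\mathcal T_{\lambda-\bar\lambda}(u)\|$. Finally, $\nabla f(\bar\lambda)=0$ and $\nabla f(\lambda_*)=-\nabla h(\lambda_*)$, so $\mu\sigma_*^2\le\langle-\nabla h(\lambda_*),\lambda_*-\bar\lambda\rangle=d$. ∎

**Lemma 3.** *Under Assumption 2, for $R\ge1$,*
$$
\mathbb P(u_1>R)\asymp R^{-\nu},\qquad\tau(R)\lesssim R^{2-\nu},\qquad r(R)\lesssim\begin{cases}R^{4-\nu},&\nu<4,\\1+\log R,&\nu=4.\end{cases}
$$
*For $n\ge2$, we have $\rho_n(n^{1/\nu})\lesssim K_\nu(n)$ and $\mathbb E\max_{j\le n}u_j^2\asymp n^{2/\nu}$.*

*Proof.* The tail estimate follows from the assumption and monotonicity. Integrating it gives the bounds on $\tau$ and $r$, and hence on $\rho_n$. For $R=n^{1/\nu}$, the expected maximum is at most $R^2+n\tau(R)\lesssim R^2$, and the maximum exceeds $R^2$ with probability $\gtrsim1$. ∎

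## Appendix B. Proofs

### B.1 Proofs of Results in Section 2

**Proof of Proposition 1.** Consider one step from $\lambda$ to $\lambda^+$, and note that $\gamma\le1/(2L)$. The point $\lambda^+$ minimizes $x\mapsto\langle\hat G,x\rangle+h(x)+\|x-\lambda\|^2/(2\gamma)$. Therefore
$$
\langle\hat G,\lambda^+-\lambda_*\rangle+h(\lambda^+)-h(\lambda_*)\le\frac{\|\lambda-\lambda_*\|^2-\|\lambda^+-\lambda_*\|^2-\|\lambda^+-\lambda\|^2}{2\gamma}.
$$
By Lemma 2,
$$
f(\lambda^+)-f(\lambda_*)\le\langle\nabla f(\lambda),\lambda^+-\lambda_*\rangle+\frac L2\|\lambda^+-\lambda\|^2-\frac\mu2\|\lambda-\lambda_*\|^2.
$$
Add these inequalities and use $-\langle\xi,\lambda^+-\lambda\rangle\le\gamma\|\xi\|^2+\|\lambda^+-\lambda\|^2/(4\gamma)$. This yields
$$
F(\lambda^+)-F(\lambda_*)+\frac{\|\lambda^+-\lambda_*\|^2}{2\gamma}\le\Big(\frac1{2\gamma}-\frac\mu2\Big)\|\lambda-\lambda_*\|^2+\gamma\|\xi\|^2-\langle\xi,\lambda-\lambda_*\rangle.
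$$
Given $\lambda$, the last term has expectation at most $\frac\mu8\|\lambda-\lambda_*\|^2+\frac2\mu\|\mathbb E\xi\|^2$.

At step $t<T$, put $s=t+t_0\in[t_0,2T]$, so that $\gamma=4/(\mu s)$. By (2),
$$
\gamma\,\mathbb E\|\xi\|^2+\frac2\mu\|\mathbb E\xi\|^2\le\frac{76\mu\kappa^2\rho}{s}D_\lambda^2\le\frac{\mu t_0}{8s}\big(\|\lambda-\lambda_*\|^2+\sigma_*^2\big).
$$
Write $e_t=\mathbb E\|\lambda_t-\lambda_*\|^2$. Using $t_0\le s$ and multiplying by $8(s-1)/\mu$, we obtain
$$
\frac{8(s-1)}\mu\,\mathbb E[F(\lambda_{t+1})-F(\lambda_*)]+s(s-1)e_{t+1}\le(s-1)(s-2)e_t+t_0\sigma_*^2. \tag{7}
$$
The sum over $t<T$ telescopes, with right side at most $T^2\mathcal E$. The coefficient of $e_T$ is at least $T^2$, and the weights $s-1$ sum to at least $T^2/2$. Convexity of $F$ now gives (3). ∎

### B.2 Proofs of Results in Section 3

**Proof of Theorem 2.** Take $R=N^{1/\nu}$ and $\lambda_0=(0,\mu^{-1/2}\mathbf 1)$. Since $\bar z=0$ and $\langle\lambda_0,\lambda_*\rangle\ge0$, Lemma 2 gives $\mu\|\lambda_0-\lambda_*\|^2\le2d$. Lemma 3 gives $t_0\lesssim\kappa^2K_\nu(N)$. For $C$ large enough, the condition $N\ge C\kappa^{p_\nu}$ then implies $t_0\le N\le T$. Theorem 1 yields both upper bounds.

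The lower bounds follow from Proposition 4 and the inequality $F(\lambda)-F(\lambda_*)\ge\frac\mu2\|\lambda-\lambda_*\|^2$. ∎

**Proof of Proposition 2.** The full-rank gradient $G$ consists of $g$ and the lower triangle of $gu^\top$, so $\|G\|^2\le(1+\|u\|^2)\|g\|^2$. At $R=0$, the weight is $w=(d+\|u\|^2)/(2d)$. The weighted estimator is unbiased, with second moment
$$
\mathbb E\big[\|G\|^2/w\big]\le2d\,\mathbb E\|g\|^2\le2dL^2D_\lambda^2.
$$
Thus (2) holds with $\rho=d$, and the proof of Proposition 1 applies unchanged. Initializing at $(\bar z,\mu^{-1/2}I)$ gives $\mu\mathcal E\le3dt_0/T$. ∎

**Proof of Proposition 3, part 1.** Let $\lambda^+$ and $\tilde\lambda^+$ be the updates from the same $\lambda$ and $u$ that use $G$ and $\tilde G$, respectively. Their locations agree. Since $a_i\ge0$ and $P_\gamma$ is positive and increasing, we have $0<c_i^+\le\tilde c_i^+$, with equality when $|u_i|\le R$. Considering the cases $c_i^+\ge c_{*,i}$ and $c_i^+<c_{*,i}$ separately gives
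$$
(c_i^+-c_{*,i})^2\le(\tilde c_i^+-c_{*,i})^2+c_{*,i}^2\mathbf 1\{|u_i|>R\}.
$$
By Lemma 1, the one-step bound (7) applies to $\tilde\lambda^+$. Dropping its first term and using $s\le2T$, the actual iterates satisfy
$$
s(s-1)e_{t+1}\le(s-1)(s-2)e_t+t_0\sigma_*^2+4T^2\,\mathbb P(|u_1|>R)\,\sigma_*^2.
$$
Summing over $t<T$ proves the claim. ∎

**Proof of Proposition 3, part 2.** The coordinates evolve separately, so consider one of them. Its optimum is $(0,1)$, and its update is
$$
m^+=(1-\gamma)m-\gamma cu,\qquad c^+=P_\gamma(c-\gamma mu-\gamma cu^2).
$$
The identity $P_\gamma(y)^2=yP_\gamma(y)+\gamma$ implies $P_\gamma(y)^2\le y^2+2\gamma$. Also $c^+\le P_\gamma(c-\gamma mu)$. Given $(m,c)$, we therefore have
$$
\mathbb Em^+=(1-\gamma)m,\qquad\mathbb E(m^+)^2\le m^2+\gamma^2c^2,\qquad\mathbb E(c^+)^2\le c^2+\gamma^2m^2+2\gamma. \tag{8}
$$

Put $b=1/16$, and let $s$ be the largest index with $\sum_{t=s}^{T-1}\gamma_t\ge b$. Call a step $t\ge s$ a *collapse* if its noise satisfies $\operatorname{sgn}(m_t)u\ge\gamma_t^{-1/2}$, where $\operatorname{sgn}0=1$. At a collapse the argument of $P_{\gamma_t}$ is nonpositive, so $c_{t+1}^2\le\gamma_t\le b$.

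Given the past, a collapse has probability $\mathbb P(u\ge\gamma_t^{-1/2})\gtrsim\gamma_t^{\nu/2}$. Hölder's inequality gives $\sum_{t\ge s}\gamma_t^{\nu/2}\ge b^{\nu/2}T^{1-\nu/2}$. Hence some collapse occurs with probability $\gtrsim T^{1-\nu/2}$.

Condition on the history through the first collapse, at time $t$. The remaining step sizes sum to less than $b$. There are two cases.

- If $|m_{t+1}|\ge1$, then (8) gives $\mathbb Em_T^2\ge(1-b)^2\ge1/4$.
- Otherwise, (8) gives $\mathbb E(m_j^2+c_j^2)\le e^{b^2}(1+3b)\le2$ for $t<j\le T$. Then $\mathbb Ec_T^2\le b+2b^2+2b\le1/4$, so $\mathbb E(c_T-1)^2\ge1/4$.

Each coordinate thus has mean squared error $\gtrsim T^{1-\nu/2}$. Summing over the coordinates finishes the proof. ∎

### B.3 Proofs of Results in Section 4

**Proof of Proposition 4.** By rescaling $z$, assume $\mu=1$. Put $\delta=(\kappa-1)/2\ge\kappa/4$ and $k=2A+1$. We take the constant $C$, and therefore $N$, as large as needed in terms of $\varphi$ and $A$.

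**Step 1: Scales.** If $\nu<4$, let $\mathcal N=\{\lfloor N/k\rfloor\}$. If $\nu=4$, let $\mathcal N$ be the set of powers of $256$ in $[\sqrt N,N/k]$. For $n\in\mathcal N$, put $R_n=n^{1/\nu}$. In both cases $\sqrt N\le n\le N/k$, the intervals $(R_n,4R_n)$ are disjoint, and
$$
\sum_{n\in\mathcal N}n^{4/\nu-1}\gtrsim K_\nu(N). \tag{9}
$$
Let $Q=\frac12\min_nR_n\ge1$. Lemma 3 gives $\tau(Q)\lesssim N^{-1/p_\nu}$. Since $N\ge C\kappa^{p_\nu}$, we may assume
$$
2\delta\,\tau(Q)\le1. \tag{10}
$$

**Step 2: Bumps.** Fix smooth functions $\psi,\eta:\mathbb R\to[0,1]$. The function $\psi$ is not identically zero and has compact support in $(2,3)$. The function $\eta$ has compact support in $(1,4)$ and equals one on $[2,3]$.

For each $n\in\mathcal N$, choose $\lfloor d/(kn)\rfloor\ge d/(2kn)$ disjoint *blocks* of $kn$ coordinates. Blocks for different $n$ may overlap. Split each block $B$ into parts $B_1,\dots,B_k$ of size $n$. For a set $S$ containing exactly one coordinate from each part, define
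$$
\phi_S(z)=R_n^2\prod_{i\in S}\psi(z_i/R_n)\prod_{j\in B\setminus S}\big(1-\eta(z_j/R_n)^2\big).
$$
These functions have three properties.

(a) *Distinct sets $S,S'$ in one block give disjoint closed supports.* Take $i\in S\setminus S'$. On the support of $\phi_S$ we have $z_i/R_n\in(2,3)$, and $\phi_{S'}$ vanishes on this open set.

(b) *Both $\partial_i\phi_S(z)$ and the $i$th row of $\nabla^2\phi_S(z)$ vanish unless $i\in B$ and $z_i\in(R_n,4R_n)$.* Otherwise $\phi_S$ is locally independent of $z_i$.

(c) *We have $\|\nabla^2\phi_S\|\le H$ for a constant $H$ depending only on $k$.* To see this, put $x=z/R_n$ and $s=\sum_{j\in B\setminus S}\eta(x_j)^2$. Let $b_i=1$ for $i\in S$ and $b_i=\eta(x_i)$ for $i\in B\setminus S$. For an absolute constant $M$, the $i$th factor has first derivative in $x_i$ bounded by $Mb_i$ and second derivative bounded by $M$. The diagonal part of the Hessian therefore has norm at most $M$. The product of all factors but two is at most $e^{2-s}$, so the off-diagonal part has Frobenius norm at most
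$$
M^2e^{2-s}\sum_{i\in B}b_i^2=M^2e^{2-s}(k+s)\le e^2M^2k.
$$
We may take $H=M+e^2M^2k$.

**Step 3: Potentials.** Fix a block at scale $n$ and let $J=\lceil2T/n\rceil\le3T/n$. Since $T\le N^A$, we have $n^k\ge N^{A+1/2}\ge3T$, and so $J\le n^{k-1}$. Partition $B_2\times\dots\times B_k$ into $J$ classes, each of size at least
$$
\lfloor n^{k-1}/J\rfloor\ge n^k/(6T). \tag{11}
$$
A *label* $\alpha$ consists of a block $B$, a coordinate $i\in B_1$, and one of these classes. Let $\Phi_\alpha$ be the sum of $\phi_S$ over the sets $S$ formed by $i$ and a tuple of that class. Each block has $nJ\ge2T$ labels. By (a), their functions have disjoint closed supports.

Choose a smooth $\beta$ that vanishes on $(-\infty,Q]$, with $0\le\beta''\le1$ everywhere and $\beta''=1$ on $[2Q,\infty)$. For signs $\theta_\alpha\in\{\pm1\}$, define
$$
\ell_\theta(z)=\frac12\|z\|^2+\delta\sum_{i=1}^d\beta(z_i)+\frac\delta H\sum_\alpha\theta_\alpha\Phi_\alpha(z).
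$$
At any $z$, each block contributes the Hessian of at most one bump. By (b), different blocks contribute on disjoint sets of coordinates: blocks at one scale are disjoint, and different scales use disjoint intervals. By (c), the Hessian of the last term lies between $\pm\delta\operatorname{diag}(\mathbf 1\{z_i>2Q\})$. Consequently
$$
I\preceq\nabla^2\ell_\theta(z)\preceq I+2\delta\operatorname{diag}(\mathbf 1\{z_i>Q\})\preceq\kappa I. \tag{12}
$$
Also $\nabla\ell_\theta(0)=0$, so every $\ell_\theta$ is admissible.

**Step 4: The objective is well conditioned near its minimizer.** Let $F_\theta$ be the objective for $\ell_\theta$, and let $\lambda_*(\theta)$ be its minimizer. We claim that $\lambda_*(\theta)$ lies in the box $\mathcal B=[-1,0]^d\times[1/2,1]^d$, and that
$$
\|\nabla F_\theta(\lambda)\|\le7\,\|\lambda-\lambda_*(\theta)\|\qquad\text{for all }\lambda\in\mathcal B. \tag{13}
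$$

The function $y_i(z)=\partial_i\ell_\theta(z)-z_i$ vanishes for $z_i\le Q$. By (12), it satisfies $0\le y_i\le2\delta(z_i-Q)_+$. At the minimizer $(m,c)$, with $y_i$ evaluated at $m+c\odot u$, stationarity reads
$$
m_i=-\mathbb Ey_i,\qquad1/c_i=c_i+\mathbb E[u_iy_i].
$$
The first equation gives $m_i\le0$. Then $y_i>0$ forces $u_i>0$, so the second equation gives $c_i\le1$. It follows that $y_i\le2\delta u_i\mathbf 1\{u_i>Q\}$. By (10) and $Q\ge1$, both expectations are at most one. Thus $m_i\ge-1$ and $c_i\ge1/2$.

For $\lambda\in\mathcal B$, the event $m_i+c_iu_i>Q$ implies $u_i>Q$. Equations (6) and (12), with the Cauchy–Schwarz inequality, give
$$
\|\nabla^2F_\theta(\lambda)\|\le1+2\delta\,\mathbb E\big[(1+u_1^2)\mathbf 1\{u_1>Q\}\big]+\max_ic_i^{-2}\le1+4\delta\tau(Q)+4\le7.
$$
Since $\mathcal B$ is convex and $\nabla F_\theta(\lambda_*(\theta))=0$, this proves (13).

**Step 5: Every label affects the gradient.** Define $v_\alpha(\lambda)=\nabla_\lambda\mathbb E\,\Phi_\alpha(\mathcal T_\lambda(u))$. We claim that every label at scale $n$ satisfies
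$$
\|v_\alpha(\lambda)\|\gtrsim R_n^2/T\qquad\text{for all }\lambda\in\mathcal B. \tag{14}
$$

Put $X_j=(m_j+c_ju_j)/R_n$. By Assumption 2, $n\,\mathbb P(X_j>x)\to\omega c_j^\nu x^{-\nu}$ as $n\to\infty$, uniformly over $x\in[1,4]$, $m_j\in[-1,0]$ and $c_j\in[1/2,1]$. For any fixed smooth $\chi$ with compact support in $(1,4)$, it follows that
$$
n\,\mathbb E\chi(X_j)=\int\chi'(x)\,n\,\mathbb P(X_j>x)\,\mathrm dx\ \longrightarrow\ \omega\nu c_j^\nu\int\chi(x)x^{-\nu-1}\,\mathrm dx,
$$
again uniformly. We apply this to $\psi$, $\eta^2$, $\psi'$ and $x\psi'(x)$. Note that
$$
\partial_{c_j}\mathbb E\psi(X_j)=\frac1{c_j}\mathbb E\Big[\psi'(X_j)\Big(X_j-\frac{m_j}{R_n}\Big)\Big],\qquad\int\psi'(x)x^{-\nu}\,\mathrm dx=\nu\int\psi(x)x^{-\nu-1}\,\mathrm dx>0.
$$
For large $n$, we conclude that
$$
\mathbb E\psi(X_j)\gtrsim\frac1n,\qquad\partial_{c_j}\mathbb E\psi(X_j)\gtrsim\frac1n,\qquad\mathbb E\eta(X_j)^2\lesssim\frac1n.
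$$
Let $i$ be the coordinate of the label $\alpha$. By independence, each bump in $\Phi_\alpha$ satisfies
$$
\partial_{c_i}\mathbb E\,\phi_S(\mathcal T_\lambda(u))\gtrsim R_n^2\,n^{-k}\big(1-O(1/n)\big)^{kn}\gtrsim R_n^2\,n^{-k}.
$$
These contributions are all positive. Summing them and using (11) proves (14).

**Step 6: Unseen signs.** Draw the signs independently and uniformly, and fix the internal randomness of the algorithm. Projecting its output onto $\mathcal B$ cannot increase the error, so assume $\hat\lambda\in\mathcal B$.

Strengthen the oracle so that a query at $z$ reveals $\theta_\alpha$ for every label with $z\in\operatorname{supp}\Phi_\alpha$. These signs determine $\ell_\theta$ near $z$, and hence all its derivatives there. A query reveals at most one sign per block. After $T$ queries, the set $\mathcal U$ of unrevealed labels therefore contains at least $T$ labels from every block.

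Given the transcript, $\hat\lambda$ and $\mathcal U$ are fixed, and the signs in $\mathcal U$ remain independent and uniform. Moreover,
$$
\nabla F_\theta(\hat\lambda)=v_0+\frac\delta H\sum_{\alpha\in\mathcal U}\theta_\alpha v_\alpha(\hat\lambda)
$$
for a vector $v_0$ determined by the transcript. Combining (13), (14) and (9), we obtain
$$
49\,\mathbb E\|\hat\lambda-\lambda_*(\theta)\|^2\ \ge\ \frac{\delta^2}{H^2}\,\mathbb E\sum_{\alpha\in\mathcal U}\|v_\alpha(\hat\lambda)\|^2\ \gtrsim\ \kappa^2\sum_{n\in\mathcal N}\frac dn\cdot T\cdot\frac{n^{4/\nu}}{T^2}\ \gtrsim\ \kappa^2\,\frac dT\,K_\nu(N).
$$
This bound survives averaging over the randomness of the algorithm. Since it holds on average over $\theta$, it holds for at least one fixed $\theta$. ∎
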